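# One Behavior Policy Approximates the Optimal Successor Distance to Every Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive reinforcement learning estimates the successor distance of the policy that collected the data. The optimal successor distance uses a different policy for each goal. We ask how close these two distances can be when the behavior policy is chosen as well as possible. Every communicating process with $n$ states has one stationary, goal-independent policy whose distance is within a factor $n-1$ of optimal on every round trip, under any stochastic dynamics and any given discount. At horizon $H$ the worst-case factor is $\Theta(1+H\log(1+n/H))$, and our bound has the exact leading constant both for $H\gg n$ and for $1\le H\ll n$. If the transition matrix has rank $k$, the factor is at most $12k^3$, whatever the number of states, the number of actions and the horizon. A policy within $(1+\varepsilon)(n-1)$ of optimal can be built by cloning $O(n\log n/\varepsilon^2)$ optimal round trips.

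## 1 Introduction

Temporal distances let an agent compare routes to many goals through one learned function. Monte Carlo methods learn the distance $d^\pi$ of the behavior policy [2, 3], while optimal control needs $d^*=\min_\pi d^\pi$. Temporal Metric Distillation (TMD) [1] starts from the first distance and enforces invariances that lead to the second. Its authors point out that $d^*$ need not be the distance of any one policy.

This leaves a quantitative question: *how far is $d^*$ from the nearest realized distance?* The answer tells us how much of the gap is due to poorly chosen data and how much is inherent in learning the distance of a single policy.

There are reasons to expect a large gap. On a combination lock, a uniformly random policy can lose a factor exponential in $n$. Averaging the optimal policies state by state does not solve the problem, since the agent then changes its goal at every step. Under stochastic dynamics the agent cannot even commit to a route.

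Our main contribution is to determine the worst-case gap, up to a factor of three for every $n$ and $H$. The gap never exceeds $n-1$, and for low-rank dynamics it is bounded in terms of the rank alone. The comparison holds up to a shaping potential, which cancels on round trips and cannot be omitted.

We also show that, with the best full-support data, the greedy policy of contrastive RL loses a factor $\Theta(n)$ in the worst case at long horizons. A good choice of data therefore removes the exponential loss, but it cannot replace the invariances of TMD.

## 2 Related Work

### 2.1 Temporal Distances

The successor distance and its triangle inequality are due to Myers et al. [2]. Quasimetric RL [4], TMD [1] and Transitive RL [5] use the triangle inequality to improve on a given dataset. We keep the Monte Carlo distance and optimize the policy that generates it.

Maximum-entropy exploration [12] and coverability [13] concern occupancies from a fixed initial distribution, and allow mixtures of policies. Here one stationary policy must serve every start and every goal, with a loss proportional to the difficulty of that pair.

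### 2.2 Random Walks of Small Stretch

The closest earlier result is by Coppersmith, Doyle, Raghavan and Snir [6]. For symmetric costs on $n$ points, they construct a random walk whose expected cost around any tour is at most $n-1$ times the cost of the tour. Their proof uses Foster's network theorem and maximizes a Laplacian determinant. Tetali extended Foster's theorem to nonreversible chains [7] and applied it to asymmetric costs [8]. Other work designs walks with small cover or hitting times [10, 11].

In these works the designer chooses the transition probabilities and costs are undiscounted. We claim no novelty for that case. In a controlled process the designer chooses only actions, and the successor distance is the logarithm of an exponential moment. The new results are the bound $n-1$ in this setting, the sharp dependence on the horizon, and the bound in terms of rank.

## 3 The Stretch of a Behavior Policy

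### 3.1 Notation

The state and action spaces $\mathcal S,\mathcal A$ are finite, with $|\mathcal S|=n\ge2$ and $m=n-1$. The dynamics $p(y\mid x,a)$ are *communicating*: every state can be reached from every other under some actions. Their *rank* is the rank of the matrix with rows $p(\cdot\mid x,a)$. The discount is $\gamma=e^{-1/H}$.

A *policy* $\pi(a\mid s)$ is stationary and has no goal input. Let $\tau_g\ge0$ be the hitting time of $g$, and let $s^+$ be the state at an independent time with law $(1-\gamma)\gamma^t$, $t\ge0$. The successor distance is
$$
d^\pi(s,g)=\log\frac{p^\pi(s^+=g\mid s_0=g)}{p^\pi(s^+=g\mid s_0=s)}=-\log\mathbb E^\pi_s[\gamma^{\tau_g}].
$$
The second equality and the triangle inequality follow from the strong Markov property. We also set
$$
d^\pi((s,a),g)=-\log\sum_y\gamma\,p(y\mid s,a)e^{-d^\pi(y,g)},\qquad d^*(s,g)=\min_\pi d^\pi(s,g).
$$
A bar denotes a round trip: $\bar d(s,g)=d(s,g)+d(g,s)$.

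Following the terminology of [6], we say that $\pi$ has **stretch** $C$ if some $h:\mathcal S\to\mathbb R$ satisfies
$$
d^\pi(s,g)\le C\,d^*(s,g)+h(g)-h(s)\qquad\text{for all }s,g. \tag{1}
$$
Equivalently, every closed tour $g_0,\dots,g_j=g_0$ satisfies
$$
\sum_i d^\pi(g_i,g_{i+1})\le C\sum_i d^*(g_i,g_{i+1}). \tag{2}
$$
Indeed, (2) says that the weights $Cd^*-d^\pi$ have no negative cycle, and then $-h$ can be their shortest-path distance from a fixed state. In particular, stretch $C$ implies $\bar d^*\le\bar d^\pi\le C\bar d^*$.

### 3.2 Approximating the optimal successor distance

**Theorem 1.** *Every communicating process has a policy of stretch*
$$
\Lambda(n,H)=\min\Big\{n-1,\ 1+H\log\Big(1+\frac{2(n-1)}H\Big)\Big\}.
$$

**Theorem 2.** *Every communicating process of rank $k$ has a policy of stretch $12k^3$.*

In both theorems the policy can have full support, at an arbitrarily small increase in stretch. Since the bounds are uniform in $H$, they also apply to the expected hitting times $T^\pi$ and $T^*=\min_\pi T^\pi$.

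**Corollary 3.** *Some policy satisfies $\bar T^\pi\le\min\{n-1,12k^3\}\,\bar T^*$ on all pairs of states.*

### 3.3 Flows and tolls

We prove both theorems through a game in which an opponent chooses a closed tour and the policy pays a toll to imitate each step.

A *flow* $f$ assigns a nonnegative mass to each triple $(x,a,y)$ with $p(y\mid x,a)>0$. We write $f(x,a)$ and $f(x,y)$ for its marginals, $f(x)$ for the mass leaving $x$, and $|f|$ for its total mass. For a function $r$ on triples, $\langle f,r\rangle=\sum f\,r$. Functions of $(x,y)$ or $(x,a)$ are regarded as functions on triples.

A flow is a *circulation* if inflow equals outflow at every state. A circulation $c$ that visits every state induces the *cloned policy* $\pi_c(a\mid x)=c(x,a)/c(x)$.

Flows need not follow the dynamics. As in KL control [14], they pay for deviations:
$$
\ell(f)=\sum_{x,a,y}f(x,a,y)\log\frac{f(x,a,y)}{\gamma\,f(x,a)\,p(y\mid x,a)}\ \ge\ \frac{|f|}H .
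$$
This cost is continuous, convex and positively homogeneous, and hence subadditive.

**Lemma 4.** *For each $s,g$ there is a random path from $s$ to $g$ whose expected transition counts $f_{sg}$ satisfy $\ell(f_{sg})=d^*(s,g)$.*

The next lemma shows that it is enough for each cloned policy to do well on its own circulation.

**Lemma 5.** *Suppose each full-support policy $\pi$ has a toll $r^\pi\ge0$ on triples, continuous in $\pi$. Suppose also that, for constants $C_1,C_2\ge0$:*

1. *$d^\pi(s,g)\le\langle f_{sg},r^\pi\rangle+C_1d^*(s,g)$ for all such $\pi$ and all $s,g$;*
2. *$\langle c,r^{\pi_c}\rangle\le C_2\,\ell(c)$ for every strictly positive circulation $c$.*

*Then some policy has stretch $C_1+C_2$, and full-support policies attain every larger stretch.*

For Theorem 1 the toll is $d^\pi(x,y)$, and condition 2 is a discounted form of Foster's theorem.

**Lemma 6.** *Every strictly positive circulation $c$ of mass one satisfies*
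$$
\langle c,d^{\pi_c}\rangle\le\min\big\{m\,\ell(c),\ \ell(c)+\log(1+2m\,\ell(c))\big\}.
$$

For Theorem 2 the toll is
$$
r^\pi(x,a)=\max_g\big[d^\pi(x,g)-d^\pi((x,a),g)\big]_+ . \tag{3}
$$
This is the lower bound that the triangle inequality places on $d(x,(x,a))$. It therefore measures the failure of action invariance, the constraint $d(x,(x,a))=0$ of TMD.

The proofs are in Appendices A–C.

## 4 Constructing the Policy

Lemma 5 uses a fixed-point theorem. For round trips there is also a direct construction, modeled on sequential D-optimal design [16] and the determinant of [6].

For $s\ne g$ let $c_{sg}=(f_{sg}+f_{gs})/\bar d^*(s,g)$. For a circulation $c$, let $\rho_c$ be the matrix of expected hitting times of the chain $c(x,y)/c(x)$, divided by $|c|$. Fix $\varepsilon\in(0,1]$ and set $t=\varepsilon/((1+\varepsilon)m)$.

1. Order the states as $v_1,\dots,v_n$. Let $v_i'$ be the earlier state nearest to $v_i$ in $\bar d^*$. Set $c=\frac1m\sum_{i\ge2}c_{v_iv_i'}$.
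2. While some pair has $\bar\rho_c(s,g)>(1+\varepsilon)m\,\bar d^*(s,g)$, replace $c$ by $(c+t\,c_{sg})/(1+t)$.
3. Return $\pi_c$.

**Theorem 7.** *The loop makes at most $16m\log m/\varepsilon^2$ updates, and the output satisfies $\bar d^{\pi_c}\le(1+\varepsilon)(n-1)\bar d^*$.*

The bound on the number of updates does not depend on $H$, on $|\mathcal A|$, or on how small the transition probabilities are. The proof is in Appendix D.

## 5 Examples

### 5.1 Tightness

Call $\max_{s\ne g}\bar d^\pi(s,g)/\bar d^*(s,g)$ the *round-trip ratio* of $\pi$. It is at most any stretch that $\pi$ attains.

**Theorem 8.** *Fix $n$ and $H$, and put $u=m/H$.*

*(a) On a star, every policy has round-trip ratio at least $\frac H2\log(1+2u)$.*

*(b) On a complete graph, every goal-independent controller, even one with memory, has round-trip ratio at least $H\log\frac u{1-e^{-u}}$.*

*(c) No factor below $1+H\log m$ can be guaranteed in (1) with $h=0$.*

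In (b), the distance of a controller is again $-\log\mathbb E_s[\gamma^{\tau_g}]$.

Every ratio is at least one, so (a) shows that $\Lambda$ is always within a factor three of the best possible bound. The bound $\Lambda$ is asymptotically exact as $n/H\to0$ by (a), and as $n/H\to\infty$ with $H\ge1$ by (b). Since $u/(1-e^{-u})\ge1+u/2$, memory improves the worst case by at most a factor five.

### 5.2 Policy Extraction

Given a full-support behavior policy $\pi$, let $\hat\pi_g$ choose actions that minimize $d^\pi((s,a),g)$. This is the greedy policy of an exact contrastive critic. Policy improvement gives $d^{\hat\pi_g}(s,g)\le d^\pi(s,g)$, so greedy extraction inherits our upper bounds. It does not remove the linear loss.

**Proposition 9.** *For odd $n\ge7$ and $H\ge n$, there is a process in which every full-support $\pi$ has a pair $s\ne g$ with $d^{\hat\pi_g}(s,g)\ge\frac{n-1}{40}\,\bar d^*(s,g)$.*

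The proofs are in Appendix E.

## 6 Discussion

Up to a potential, the optimal successor distance is within a horizon-independent factor of a realized one. In tabular processes the best such factor is $n-1$, as for undiscounted walks on undirected graphs. Uncontrolled noise and discounting do not increase it. In low-rank processes the factor is controlled by the dimension of a linear representation of the dynamics.

### 6.1 Limitations and Future Work

Our results concern exact distances on finite spaces. The construction of Section 4 uses the model and $d^*$, so it does not address learning the behavior policy from interaction. The logarithmic branch of Theorem 1 and all of Theorem 2 are existence results. For rank $k\ge2$, the best horizon-independent factor lies between $k-1$ and $12k^3$, and we do not determine its exponent.

## A Analysis of Stretch

**Proof of Theorem 1.** Apply Lemma 5 with $r^\pi(x,a,y)=d^\pi(x,y)$. The triangle inequality along the path of Lemma 4 gives condition 1 with $C_1=0$.

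For condition 2, scale $c$ to mass one, so that $\ell(c)\ge1/H$. The function $\lambda\mapsto\log(1+2m\lambda)/\lambda$ is decreasing, so Lemma 6 gives $\langle c,d^{\pi_c}\rangle\le\Lambda\,\ell(c)$. ∎

**Proof of Lemma 4.** Let $V=e^{-d^*(\cdot,g)}\in(0,1]$, and let $\sigma$ be a deterministic optimal policy for $g$. From $x\ne g$, take action $\sigma(x)$ and move to $y$ with probability
$$
\gamma\,p(y\mid x,\sigma(x))\,V(y)/V(x).
$$
These probabilities sum to one by the Bellman equation. Stop at $g$.

The probability of not having stopped after $t$ steps is at most $\gamma^t/V(s)$, so the expected length is finite. The cost $\ell(f_{sg})$ is the expected sum of $\log(V(y)/V(x))$ along the path. This telescopes to $d^*(s,g)$. ∎

**Proof of Lemma 5.** We use Ky Fan's inequality [15]. Let $X\subset\mathbb R^N$ be nonempty, compact and convex. Let $\Gamma:X\times X\to\mathbb R$ be continuous in its first argument and concave in its second, with $\Gamma(c,c)\le0$ for all $c$. Then some $c$ has $\Gamma(c,c')\le0$ for all $c'$.

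Let $\mathcal C$ be the polytope of circulations of mass one. Every triple lies on a cycle, so $\mathcal C$ contains a strictly positive $c_0$. For $\eta>0$ take
$$
X=\mathcal C+\eta c_0,\qquad\Gamma(c,c')=\langle c',r^{\pi_c}\rangle-C_2\,\ell(c').
$$
By condition 2, the inequality applies. It gives a full-support policy $\pi_\eta$ such that every $c\in\mathcal C$ satisfies
$$
\langle c,r^{\pi_\eta}\rangle\le C_2\,\ell(c+\eta c_0)\le C_2\big(1+\eta H\ell(c_0)\big)\ell(c).
$$
By homogeneity, the inequality between the outer terms holds for all circulations.

Given a closed tour, apply it to $c=\sum_if_{g_ig_{i+1}}$, which has $\ell(c)\le\sum_id^*(g_i,g_{i+1})$. With condition 1, this proves (2) for $\pi_\eta$ with constant $C_1+C_2(1+\eta H\ell(c_0))$.

Finally, take a limit point of $\pi_\eta$ as $\eta\to0$. The map $\pi\mapsto e^{-d^\pi}$ is continuous, so (2) passes to the limit. ∎

**Proof of Corollary 3.** Write $d_H$ for the distance at horizon $H$, and let $C=\min\{n-1,12k^3\}$. The quantity $Hd^\pi_H=-H\log\mathbb E e^{-\tau_g/H}$ increases to $T^\pi$ as $H\to\infty$. In particular $Hd^*_H\le T^*$.

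Let $\pi_j$ have stretch $C$ at horizon $j$. For $H\le j$,
$$
H\bar d_H^{\pi_j}\le j\,\bar d_j^{\pi_j}\le C\,\bar T^*.
$$
Pass to a limit point of $\pi_j$, and then let $H\to\infty$. ∎

## B Foster Inequalities for Successor Distances

Let $c$ be a circulation of mass one whose chain $Q(x,y)=c(x,y)/c(x)$ is irreducible on $\mathcal S$. Its stationary law is $\mu(x)=c(x)$. Let $T$ be its matrix of expected hitting times, with zero diagonal.

The Laplacian $L=L_c=\operatorname{diag}(c(x))-[c(x,y)]$ has zero row and column sums. First-step analysis and Kac's return-time formula give
$$
LT=\mu\mathbf 1^\top-I. \tag{4}
$$
The following lemma is known [7, 8], and its inequality is a form of the trace inequality of [9]. We include a proof.

**Lemma 10.** $\langle c,T^\top\rangle=m$ *and* $\langle c,T\rangle\le m$.

*Proof.* The identity is the trace of (4).

For the inequality, work on $U=\mathbf 1^\perp$. There $L+L^\top$ is positive definite, since its quadratic form is $\sum c(x,y)(v_x-v_y)^2$. By (4), the compression of $T$ to $U$ is $-L^{-1}$. Therefore
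$$
\langle c,T\rangle=-\operatorname{tr}(L^\top T)=\operatorname{tr}_U M,\qquad M=L^{-1}L^\top.
$$
Since $M^\top LM=L$, the map $M$ is an isometry for the inner product $L+L^\top$. Its trace is at most $\dim U=m$. ∎

**Lemma 11.** *If $\theta:\mathcal S^2\to[0,\infty)$ has equal first and second marginals, then* $\langle\theta,d^{\pi_c}\rangle\le\ell(c)\,\langle\theta,T\rangle$.

*Proof.* Let $N_{sg}(x)$ be the expected number of visits of $Q$ to $x$ before it hits $g$, starting from $s$. Then $N_{sg}(I-Q)=\delta_s-\delta_g$. So $\sum\theta(s,g)N_{sg}$ is invariant under $Q$, and comparing total masses gives
$$
\sum_{s,g}\theta(s,g)N_{sg}=\langle\theta,T\rangle\,\mu. \tag{5}
$$

On the support of $c$ define
$$
w(x,a,y)=\log\frac{c(x,a,y)}{\gamma\,c(x,a)\,p(y\mid x,a)}.
$$
Then $\langle c,w\rangle=\ell(c)$, and
$$
\frac{c(x,a,y)}{c(x)}\,e^{-w(x,a,y)}=\gamma\,\pi_c(a\mid x)\,p(y\mid x,a). \tag{6}
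$$
Run the chain by drawing $(a,y)$ with probability $c(x,a,y)/c(x)$. Multiplying (6) along paths gives
$$
e^{-d^{\pi_c}(s,g)}\ge\mathbb E_s\exp\Big(-\sum_{t<\tau_g}w_t\Big).
$$
By Jensen's inequality, $d^{\pi_c}(s,g)\le\sum_xN_{sg}(x)\,\mathbb E[w\mid x]$. Sum against $\theta$ and use (5). ∎

**Proof of Lemma 6.** Write $d=d^{\pi_c}$, $\lambda=\ell(c)$ and $\alpha=\langle c,d\rangle$. Lemmas 10 and 11 give $\alpha\le m\lambda$.

For the second bound, draw $(x,a,y)$ from $c$ and put
$$
u_g=d(x,g)-d(y,g)-w(x,a,y),\qquad D(u)=e^u-1-u\ge0 .
$$
By (6) and the Bellman equation of $\pi_c$, we have $\mathbb E[e^{u_g}\mid x]=1$ for $x\ne g$. Since $x$ and $y$ have the same law,
$$
\mathbb E[D(u_g);\,x\ne g]=-\mathbb E[u_g;\,x\ne g]=\mathbb E[w;\,x\ne g]-\mathbb E[d(y,g);\,x=g].
$$
Drop the last term and sum over $g$ to obtain $\mathbb E\sum_{g\ne x}D(u_g)\le m\lambda$.

Every triple has a goal $g\ne x$ with $u_g=d(x,y)-w$. Take $g=y$ if $y\ne x$, and any $g\ne x$ otherwise. Keeping only that goal and using the convexity of $D$ gives $D(\alpha-\lambda)\le m\lambda$. Hence
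$$
e^{\alpha-\lambda}\le1+(\alpha-\lambda)+m\lambda\le1+2m\lambda.\qquad∎
$$

## C Action Invariance under Low-Rank Dynamics

We use two known facts.

* **Barycentric spanners** [17]. A finite set of vectors spanning dimension $j$ contains $j$ vectors that express every member with coefficients in $[-1,1]$.
* **Barriers** [18; 19, Theorem 2.1.1]. Let $K$ be a closed, pointed, full-dimensional convex cone in dimension $j$. Its interior carries a smooth convex function $\Phi$ such that $\Phi(t\xi)=\Phi(\xi)-\nu\log t$ for some $1\le\nu\le j$, and $\xi\pm v\in K$ whenever $\nabla^2\Phi(\xi)[v,v]<1$.

**Proof of Theorem 2.** We apply Lemma 5 with the toll (3). For a full-support $\pi$, write $F_g=d^\pi(\cdot,g)$, both on states $x$ and on pairs $z=(x,a)$. For a distribution $q$ on next states, write $qF_g$ for the mean of $F_g$. Jensen's inequality gives
$$
F_g(z)\le\tfrac1H+\mathrm{KL}\big(q\,\|\,p(\cdot\mid z)\big)+qF_g,\qquad F_g(x)\le\sum_a\pi(a\mid x)F_g(x,a). \tag{7}
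$$

Combine $F_g(x)\le r^\pi(z)+F_g(z)$ with the first inequality for $q=f_{sg}(z,\cdot)/f_{sg}(z)$, and sum with weights $f_{sg}(z)$. The values of $F_g$ telescope to $F_g(s)$. This proves condition 1 with $C_1=1$.

For condition 2, fix a strictly positive circulation $c$ of mass one, and let $\pi=\pi_c$.

*Step 1: reduce to a circulation of rank $k$.* Both $\pi$ and $\langle c,r^\pi\rangle$ depend only on the marginals $c(z)$. We may therefore replace $c$ by the minimizer of $\ell$ among circulations with these marginals.

The constraints fix the row and column sums of the matrix $c(z,y)$. The minimizer is strictly positive on allowed triples, because a strictly positive feasible point exists and $t\log t$ has slope $-\infty$ at zero. Lagrange multipliers then give $c(z,y)=A(z)\,p(y\mid z)\,A'(y)$ for positive $A,A'$. So the rows $q_z=c(z,\cdot)/c(z)$ span a space of dimension $k$.

Set $\omega(z)=1/H+\mathrm{KL}(q_z\|p(\cdot\mid z))$. Let $q_x$ and $\omega(x)$ denote averages over $a\sim\pi(\cdot\mid x)$. Draw $z=(x,a)$ from $c$, and then $z'=(y,a')$ with $y\sim q_z$ and $a'\sim\pi(\cdot\mid y)$. The pairs $z$ and $z'$ have the same law, and $\mathbb E\omega=\ell(c)=:\lambda$.

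*Step 2: bound the slack in (7) for all goals at once.* We construct a function $b$ with
$$
0\le\omega(z)+q_zF_g-F_g(z)\le b(z)\quad\text{for all }g,\qquad\mathbb Eb\le2k\lambda. \tag{8}
$$

The positive vector $\xi(z)=(e^{-F_g(z)})_{g\in\mathcal S}$ is linear in $p(\cdot\mid z)$. These vectors therefore span a space $W$ of dimension at most $k$. Coordinatewise,
$$
\xi(z)\ge\sum_{y,a'}\gamma\,p(y\mid z)\,\pi(a'\mid y)\,\xi(y,a'). \tag{9}
$$

Let $\Phi$ be a barrier for the cone $W\cap\mathbb R^{\mathcal S}_{\ge0}$. Its last stated property implies $(v_g/\xi_g)^2\le\nabla^2\Phi(\xi)[v,v]$ for every $g$ and $v\in W$. Hence $B_g(\xi)=2\Phi(\xi)+\log\xi_g$ is convex.

On the interior of the cone, the function $\exp(-B_g/(2\nu-1))$ is positive, quasiconcave and homogeneous of degree one. It is therefore superadditive, and so monotone in the cone order. Apply it to (9), take logarithms and use Jensen's inequality:
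$$
B_g(\xi(z))\le(2\nu-1)\,\omega(z)+\mathbb E[B_g(\xi(z'))\mid z].
$$
Substitute $B_g(\xi(z))=2\Phi(\xi(z))-F_g(z)$, and use $q_zF_g\le\mathbb E[F_g(z')\mid z]$ from (7). This gives the upper bound in (8) with
$$
b(z)=2\nu\,\omega(z)+2\,\mathbb E[\Phi(\xi(z'))\mid z]-2\Phi(\xi(z)).
$$
By stationarity, $\mathbb Eb=2\nu\lambda\le2k\lambda$. The lower bound in (8) is (7).

*Step 3: bound the fluctuation for one goal.* Fix $F=F_g$. For $t\in\mathbb R$ define
$$
M_x=q_xF,\qquad\sigma_x=q_x(F-M_x)_+,\qquad\Theta_x(t)=q_x(F-t)_+-(M_x-t)_+\ge0.
$$
By (7), $F(x)\le M_x+\omega(x)$. Stationarity then gives, for every $t$,
$$
\mathbb E\,\Theta_x(t)=\mathbb E\big[(F(x)-t)_+-(M_x-t)_+\big]\le\lambda. \tag{10}
$$

Let $G_x$ be the distribution function of $F$ under $q_x$. Then $\Theta_x(t)$ equals $\int_{-\infty}^tG_x$ for $t\le M_x$, and $\int_t^\infty(1-G_x)$ for $t\ge M_x$. At $t=M_x$ both integrals equal $\sigma_x$. Splitting at $M_x$ gives
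$$
\int G_x(1-G_x)\le2\sigma_x,\qquad
\int\Theta_x\,G_x(1-G_x)\ge\big(1-G_x(M_x)\big)\frac{\sigma_x^2}2+G_x(M_x)\frac{\sigma_x^2}2=\frac{\sigma_x^2}2 .
$$
When $\sigma_x>0$, the probability density $\varphi_x\propto G_x(1-G_x)$ thus satisfies $\int\Theta_x\varphi_x\ge\sigma_x/4$.

The product $G_x(t)(1-G_x(t))=q_x(F\le t)\,q_x(F>t)$ is a quadratic form in $q_x$. So the densities $\varphi_x$ span a space of dimension at most $k(k+1)/2$. The sum $\varphi$ of a barycentric spanner dominates every $\varphi_x$ and has integral at most $k(k+1)/2$. By (10),
$$
\mathbb E\sigma_x\le4\int\varphi(t)\,\mathbb E\Theta_x(t)\,dt\le2k(k+1)\lambda .
$$
Jensen's inequality now gives
$$
\mathbb E\,|q_zF-q_xF|\le\mathbb E\,q_x|F-M_x|=2\,\mathbb E\sigma_x\le4k(k+1)\lambda. \tag{11}
$$

*Step 4: combine the goals.* The vectors $(q_zF_g)_z$, indexed by $g$, span a space of dimension at most $k$. Applying (11) to the goals of a barycentric spanner yields
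$$
\mathbb E\max_g|q_zF_g-q_xF_g|\le4k^2(k+1)\lambda.
$$
By (7) and (8),
$$
r^\pi(z)\le\omega(x)+b(z)+\max_g|q_zF_g-q_xF_g|.
$$
So condition 2 holds with $C_2=1+2k+4k^2(k+1)$, and $C_1+C_2\le12k^3$. ∎

## D Analysis of the Construction

**Proof of Theorem 7.** Every iterate $c$ is a circulation whose chain is irreducible on $\mathcal S$. By convexity, $\ell(c)\le1$. Apply Lemma 11 to $c/|c|$, with $\theta$ the indicator of $\{(s,g),(g,s)\}$:
$$
\bar d^*\le\bar d^{\pi_c}\le\bar\rho_c . \tag{12}
$$
This proves the guarantee at termination. The triangle inequality along the paths of Lemma 4 also gives
$$
\langle c_{sg},\rho_c^\top\rangle\ge\bar\rho_c(s,g)/\bar d^*(s,g). \tag{13}
$$

Let $\kappa(c)$ be the determinant of $L_c$ with the row and column of $v_1$ deleted. By the matrix-tree theorem, it is a homogeneous polynomial of degree $m$ with nonnegative coefficients.

*Each update increases $\kappa$.* Let $Z$ be the inverse of this submatrix, padded with zeros. Then $ZL_c=I-\mathbf 1e_{v_1}^\top$. By (4), $L_c\rho_c=\mu\mathbf 1^\top-I$, and multiplying by $Z$ gives
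$$
Z=-\rho_c+\mathbf 1e_{v_1}^\top\rho_c+Z\mu\mathbf 1^\top .
$$
For a circulation $c'$, the matrix $L_{c'}$ has zero row and column sums. The derivative of $\log\kappa$ in direction $c'$ is therefore $\operatorname{tr}(ZL_{c'})=\langle c',\rho_c^\top\rangle$. As the coefficients of $\kappa$ are nonnegative,
$$
\kappa(c+tc')\ge\kappa(c)\big(1+t\langle c',\rho_c^\top\rangle\big).
$$
By (13), an update increases $\log\kappa$ by at least
$$
\log(1+\varepsilon)-m\log(1+t)\ge\log(1+\varepsilon)-\frac{\varepsilon}{1+\varepsilon}\ge\frac{\varepsilon^2}8 .
$$

*The total increase is bounded.* Let $P_i$ be the probability that the chain, started at $v_i$, hits an earlier state before returning. Cramer's rule, applied to the principal submatrices on $\{v_i,\dots,v_n\}$, gives $\kappa(c)=\prod_{i\ge2}c(v_i)P_i$.

Equation (5), applied to one round trip and evaluated at $s$, gives $N_{sg}(s)=c(s)\bar\rho_c(s,g)$. The probability of hitting $g$ before returning to $s$ is the reciprocal of this number. Hence
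$$
\frac1{\bar\rho_c(v_i,v_i')}\le c(v_i)P_i\le\sum_{j<i}\frac1{\bar\rho_c(v_i,v_j)} .
$$
Put $\Delta_i=\bar d^*(v_i,v_i')$. By (12), every iterate has $\kappa\le m^m/\prod_i\Delta_i$.

For the initial circulation, (13) and Lemma 10 give
$$
\frac1m\sum_{i\ge2}\frac{\bar\rho_c(v_i,v_i')}{\Delta_i}\le\langle c,\rho_c^\top\rangle=m.
$$
By the AM–GM inequality, it has $\kappa\ge m^{-m}/\prod_i\Delta_i$. So $\log\kappa$ increases by at most $2m\log m$ in total. ∎

## E Analysis of the Examples

Put $\beta=\gamma^{-1}-1\ge1/H$. If $N\ge1$ is geometric with success probability $\delta$, then $\mathbb E\gamma^N=1/(1+\beta/\delta)$.

**Proof of Theorem 8.**

(a) At the center $o$, action $i$ leads to leaf $i$, for $i=1,\dots,m$. Every action at a leaf returns to $o$. Some leaf is chosen with probability $\pi_i\le1/m$, and for that leaf
$$
\bar d^\pi(o,i)=\log\Big(1+\frac{e^{2/H}-1}{\pi_i}\Big)\ge\log(1+2u),\qquad\bar d^*(o,i)=\frac2H .
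$$

(b) Action $g$ leads from any state to $g$, so $d^*=1/H$ off the diagonal. Along any trajectory from $s$, the other states are first visited at distinct times. Therefore
$$
\sum_{g\ne s}\gamma^{\tau_g}\le\sum_{t=1}^m\gamma^t\le H(1-e^{-u}).
$$
By Jensen's inequality, the controller's average distance over ordered pairs is at least $\log\frac u{1-e^{-u}}$. Some round trip has at least twice this length.

(c) Modify the star so that a leaf returns to $o$ with probability $\delta$ and otherwise stays in place. The least likely leaf has $e^{-d^\pi(o,i)}\le\gamma(1/m+\delta H)$, while $d^*(o,i)=1/H$. Let $\delta\to0$. ∎

**Proof of Proposition 9.** Let $j=(n-1)/2\ge3$. Since $H\ge n$, we have $j\beta\le1$.

The states are $o$ and $s_i,g_i$ for $i\le j$. At $o$, action $i$ leads to $s_i$. Every action at $g_i$ leads to $o$. At $s_i$ there are two kinds of action:

* the *slow* action reaches $g_i$ with probability $3/j$ and otherwise stays at $s_i$;
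* the *fast* action leads to $g_i$ or $o$ with equal probability.

Using the fast action, the round trip between $s_i$ and $g_i$ takes five steps in expectation. So $\bar d^*(s_i,g_i)\le5/H$.

Choose $i$ with $\pi(i\mid o)\le1/j$, and let $V=e^{-d^\pi(\cdot,g_i)}$ on states and pairs. Reaching $g_i$ from $o$ requires choosing action $i$, so $V(o)\le1/(1+j\beta)$. It follows that
$$
V(s_i,\text{fast})<\frac{1+V(o)}2\le\frac{2+j\beta}{2+2j\beta}\le\frac1{1+j\beta/3}.
$$

Suppose that $V(s_i,\text{slow})\le V(s_i,\text{fast})$. Then $V(s_i)\ge V(s_i,\text{slow})$. Substituting this into
$$
V(s_i,\text{slow})=\gamma\big[3/j+(1-3/j)V(s_i)\big]
$$
gives $V(s_i,\text{slow})\ge1/(1+j\beta/3)$, a contradiction.

The greedy policy therefore takes the slow action, and
$$
d^{\hat\pi_{g_i}}(s_i,g_i)=\log(1+j\beta/3)\ge\frac j{4H}\ge\frac{n-1}{40}\,\bar d^*(s_i,g_i).\qquad∎
$$
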